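# The Least Parametric Complexity on Negatively Curved Data Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negatively curved manifolds are widely used as data spaces for hierarchical data, and the normalized maximum likelihood (NML) code-length has recently been formulated on them. Its penalty term, the parametric complexity (PC), has been evaluated for individual smooth models. In this study, we determine how much of this penalty is imposed by the data space itself. We minimize the PC over all models whose geometric medians cover a compact region $\Theta$ of positive volume, with no regularity assumption. In Euclidean space the least log-PC is zero for every sample size $n$. In hyperbolic space of dimension $D\ge3$, we prove that it equals
$$\frac D2\log\frac n{2\pi}+\log\operatorname{vol}(\Theta)+\frac D2\log\frac{(D-1)^2}{D}+o(1).$$
In the hyperbolic plane it equals $\frac34\log n+O(1)$. We also prove a finite-sample bound. On a simply connected manifold of pinched negative curvature and dimension $D\ge3$, the PC of every model is at least a fixed constant times $n^{D/2}$ times the volume of its set of medians, for all $n\ge3$.

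## I. Introduction

Hyperbolic spaces represent hierarchical data in few dimensions [1], and this has created a need for model selection on curved data spaces. The minimum description length (MDL) principle selects the model with the shortest NML code-length. This code-length is the negative maximum log-likelihood plus the logarithm of the PC, and the latter is the minimax regret [2]. Fukuzawa, Suzuki, and Yamanishi [3] formulated a coordinate-invariant NML on Riemannian data spaces. They extended Rissanen's formula [4] to this setting and evaluated it for Gaussian distributions on hyperbolic space.

Their general formula has the same form as the Euclidean one. It therefore leaves open what the choice of a curved data space costs, apart from the choice of a particular family on it. In Euclidean space no cost is unavoidable, because a location family becomes arbitrarily simple as its noise grows. We show that negative curvature does impose a cost, and we compute it.

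Three difficulties arise when the PC is minimized over all models.

1. A model need not be smooth or finite-dimensional, so the Fisher information may not exist.
2. The minimizing model may depend on $n$. An expansion for each fixed model is insufficient, and in dimension two the exponent of $n$ actually changes.
3. A distribution may lie very close to a geodesic. Its median can then depend on events too rare to appear in a typical sample.

We address these by constructing data-dependent densities on the manifold whose expected value at the true median is large. These densities come from randomly perturbed sums of distance functions.

### A. Related research

Rissanen (1996) [4] and Takeuchi and Barron (2024) [5] obtained asymptotic formulas for the PC of smooth families. Mourtada (2023) [6] characterized it non-asymptotically for Euclidean Gaussian location models. Lau and Choi (2026) [7] treated its computation for non-smooth models. Mera, Mateus, and Carvalho (2020) [8] studied the effect of the curvature of the parameter manifold. These studies evaluate a given model, whereas we minimize over models. The principle that an accurate estimator forces a long code goes back to Rissanen (1984) [9].

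The closest geometric work is that of Besson, Courtois, and Gallot (1995) [10], whose proof of entropy rigidity rests on a determinant inequality for barycenters. Itoh and Satoh [11] describe the associated Fisher geometry of barycenters and Poisson kernels. Our sharp constant comes from this inequality. For one fixed regular model, the lower bound in Theorem 1(i) could be obtained by combining it with the Cramér–Rao inequality and Rissanen's formula. The contributions here are the uniformity over all models, the finite-sample bound, and the exponent $3/4$. Convergence rates for medians in nonpositive curvature are known [12], with constants that depend on the distribution.

### B. Organization

Section II fixes notation. Section III states the main theorems, and Section IV derives the lower bounds from four propositions. Section V treats hyperbolic space and gives applications. Section VI concludes. The appendices contain the remaining proofs.

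## II. Preliminary

### A. Negatively curved data spaces

Let $\mathcal M$ be a complete, simply connected Riemannian manifold of dimension $D\ge2$ with sectional curvatures in $[-b^2,-1]$. Positive constants $c,C$ depend only on $D$ and $b$ unless stated otherwise. We write $\mathcal B(o,r)$ for a closed ball and $\omega_D$ for the volume of the Euclidean unit ball. We write $V(r)$ for the volume of a ball in constant curvature $-b^2$, so that $\operatorname{vol}\mathcal B(o,r)\le V(r)$. For a non-measurable set, vol denotes outer volume.

For $y\ne x$, let $u(y,x)=\nabla_y d(y,x)$. For a unit vector $e$, let $|v\wedge e|$ be the norm of the component of $v$ orthogonal to $e$. With $r=d(y,x)$, Hessian comparison gives
$$\coth r\,(I-u\otimes u)\le\nabla^2d(\cdot,x)\le b\coth r\,(I-u\otimes u).\tag{1}$$
Let $\gamma$ be the angle at $\theta$ between $x$ and $x'$, and put $(x|x')_\theta=\frac12\{d(\theta,x)+d(\theta,x')-d(x,x')\}$. Comparison with the hyperbolic plane gives
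$$\cosh d(\theta,[x,x'])\le\frac1{\sin(\gamma/2)},\qquad e^{-(x|x')_\theta}\ge\frac{\sin(\gamma/2)}{\sqrt2}.\tag{2}$$

For general $\mathcal M$, we set $B(u)=I-u\otimes u$ and $h=D-1$. If $\mathcal M$ is a rank-one symmetric space with maximal curvature $-1$, we instead let $B(u)$ be the Hessian of the Busemann function with gradient $u$, and let $h$ be the volume entropy. Thus $h=D-1,\ D,\ D+2,\ 22$ for the real, complex, quaternionic, and octonionic hyperbolic spaces. In all cases,
$$I-u\otimes u\le B(u)\le2I,\qquad B(u(y,x))\le\nabla^2d(\cdot,x).$$

We use the following inequality from [10, Appendice B]; the octonionic case is [13, Proposition 4.1]. For $D\ge3$ and any random unit vector $u$ in a fixed tangent space,
$$\det\mathbb E B(u)\ge(h/\sqrt D)^D\,(\det\mathbb E\,u\otimes u)^{1/2}.\tag{3}$$
The version for absolutely continuous laws extends to all laws by weak approximation.

### B. Parametric complexity and medians

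**Definition 1 (PC).** A model $\mathcal P$ is any nonempty set of Borel probability measures on $\mathcal M$. Its PC is
$$\mathcal C_n(\mathcal P)=\inf\{\nu(\mathcal M^n):\ \nu\text{ is a measure with }\nu\ge P^{\otimes n}\text{ for all }P\in\mathcal P\}.$$

For a family of densities, the maximized likelihood defines an admissible $\nu$. Our lower bounds therefore apply to the usual integral $\int\sup_\theta p_{\rm vol}(x^n\mid\theta)\,d{\rm vol}(x^n)$ of [3]. The two agree when the densities are continuous in a finite-dimensional parameter. Throughout, restrictions are placed on the model and not on the data sequence. The PC is nondecreasing in $n$, and it is subadditive under unions of models.

**Definition 2 (Least PC).** A median of $P$ is a minimizer of $y\mapsto\int\{d(y,x)-d(o,x)\}\,P(dx)$, where $o$ is any base point. Let $\operatorname{Med}(\mathcal P)$ be the set of all medians of members of $\mathcal P$. The least PC of $\Theta\subset\mathcal M$ is
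$$\mathcal C_n^*(\Theta)=\inf\{\mathcal C_n(\mathcal P):\ \Theta\subset\operatorname{Med}(\mathcal P)\}.$$

Medians exist without moment conditions. The requirement says only that the model can be centered at every point of $\Theta$.

## III. The Least Parametric Complexity

We first record the Euclidean value for comparison.

**Proposition 1.** For bounded $\Theta\subset\mathbb R^D$ and every $n$, $\log\mathcal C_n^*(\Theta)=0$.

*Proof.* For $\{\mathcal N(\theta,\sigma^2I):\theta\in\Theta\}$ we have $1\le\mathcal C_n\le\mathcal C_1^n$. Moreover, $\mathcal C_1=(2\pi\sigma^2)^{-D/2}\int e^{-d(x,\Theta)^2/2\sigma^2}dx\to1$ as $\sigma\to\infty$. ∎

**Theorem 1 (Least PC).** Let $\Theta\subset\mathcal M$ be compact with positive volume.

(i) If $D\ge3$, then
$$\log\mathcal C_n^*(\Theta)\ge\frac D2\log\frac n{2\pi}+\log\operatorname{vol}(\Theta)+\frac D2\log\frac{h^2}D+o(1).\tag{4}$$

(ii) Equality holds in (4) on every rank-one symmetric space of noncompact type with $D\ge3$.

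(iii) If $D=2$, then $\log\mathcal C_n^*(\Theta)\ge\frac34\log n+O(1)$. Equality holds on the hyperbolic plane.

The error terms in Theorem 1 depend on $\Theta$. The next theorem removes that dependence and applies to small samples.

**Theorem 2 (Finite-sample bound).** Let $D\ge3$. There is $c=c(D,b)>0$ such that, for every model $\mathcal P$ and every $n\ge3$,
$$\mathcal C_n(\mathcal P)\ge c\,n^{D/2}\operatorname{vol}(\operatorname{Med}(\mathcal P)).$$
If $D\ge4$, then $c$ can be replaced by $(1-o(1))(h^2/2\pi D)^{D/2}$, where $o(1)$ depends only on $n$, $D$, and $b$.

*Remark 1.* If the curvature is at most $-\kappa^2$, rescaling replaces $h$ by $\kappa h$. The term $\frac D2\log(\kappa^2h^2/D)$ is thus the cost due to curvature.

*Remark 2.* Medians cannot be replaced by Fréchet means. Choose $J$ rays from $o$ whose endpoints, seen from each $\theta\in\Theta$, have directions containing $0$ in the interior of their convex hull. Put mass $1-\delta$ at $o$, and distribute mass $\delta$ arbitrarily among the $J$ points at distance $r$ on these rays. For large $r$, the Fréchet means of these distributions cover $\Theta$, while $\mathcal C_n\le(1+J\delta)^n$.

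## IV. Derivation of the Lower Bounds

### A. Kernels

A *kernel* is a Borel function $w:\mathcal M\times\mathcal M^n\to[0,\infty]$ such that $\int w(y,x^n)\,d{\rm vol}(y)\le1$ for every $x^n$. A kernel may ignore some observations, and an average of kernels is a kernel. We abbreviate $\int w(\theta,x^n)\,dP^{\otimes n}$ to $\mathbb Ew(\theta)$.

**Lemma 1.** Suppose that, for each $\theta\in\Theta'$, some $P\in\mathcal P$ satisfies $\mathbb Ew(\theta)\ge a>0$. Then $\operatorname{vol}(\Theta')\le\mathcal C_n(\mathcal P)/a$.

*Proof.* Let $\nu$ be a finite measure admissible in Definition 1. The Borel function $y\mapsto\int w(y,x^n)\,d\nu$ is at least $a$ on $\Theta'$, and its integral is at most $\nu(\mathcal M^n)$. ∎

We may assume that $n\ge2$ and that a finite admissible $\nu$ exists. Two null sets of medians can then be discarded.

- Only countably many points are atoms of members of $\mathcal P$, because each gives an atom of $\nu$.
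- Only countably many geodesic lines $\ell$ carry a member of $\mathcal P$ other than a point mass. Indeed, the sets $\ell^n\setminus\{\text{diagonal}\}$ are disjoint and have positive $\nu$-measure.

For each remaining median $\theta$, choose a corresponding $P$, and call $(\theta,P)$ a *centered pair*. With $X\sim P$, the unit vector $u=u(\theta,X)$ has mean zero and is not confined to a line. Define
$$H=\mathbb E\,u\otimes u,\qquad\bar B=\mathbb EB(u),\qquad\varepsilon^2=1-\lambda_{\max}(H)=\min_{|e|=1}\mathbb E|u\wedge e|^2>0.$$
For observations $X_i$, we write $u_i=u(\theta,X_i)$.

### B. Four estimates

The first estimate applies when the sample can detect that $P$ is not on a geodesic.

**Proposition 2.** For each small $\eta>0$ there is $m_0$ with the following property. For every $N$, there is a kernel on $N+1$ observations such that every centered pair with $N\varepsilon^2\ge m_0$ satisfies
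$$\mathbb Ew(\theta)\ge(1-C\eta)\Big(\frac N{2\pi}\Big)^{D/2}\frac{\det\bar B}{\det(H+\eta\varepsilon^2I)^{1/2}}.$$
See Appendix B for the proof.

The second applies near a geodesic, once $\theta$ is known to within a bounded distance. For a unit vector $e$, put
$$s(e)=\mathbb E\Big(\sum_{i=1}^N|u_i\wedge e|^2\Big)^{1/2}.$$

**Proposition 3.** Let $L>0$ and $0<\bar s\le\sqrt N$. There are kernels $w_o$ on $N+1$ observations, jointly Borel in $o\in\mathcal M$, such that
$$\mathbb Ew_o(\theta)\ge c_L(N/\bar s)^{D-1}$$
whenever $d(o,\theta)\le L$ and some unit vector $e$ satisfies $\mathbb E|u\wedge e|^2\le10^{-3}$ and $s(e)\le\bar s$. See Appendix C for the proof.

The third finds such a point $o$, with small but sufficient probability.

**Proposition 4.** Fix $m_0$, allow constants to depend on it, and let $N$ be large. To each centered pair with $N\varepsilon^2\le m_0$ one can assign a unit vector $e$ such that $\mathbb E|u\wedge e|^2\le2\varepsilon^2$ and the following holds. For each $0<\bar s\le2\sqrt{2m_0}$, there is a randomized estimator $Y$, using $2N+2$ observations, such that all these pairs with $\bar s/2<s(e)\le\bar s$ satisfy
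$$\Pr\{d(Y,\theta)\le3\}\ge\frac{c\,\bar s^{3/2}}{\sqrt N\log(C/\bar s)}.$$
See Appendix D for the proof.

**Proposition 5.** If $D\ge3$, then $\mathcal C_3(\mathcal P)\ge c\operatorname{vol}(\operatorname{Med}(\mathcal P))$. See Appendix E for the proof.

### C. Proof of the lower bounds

All eigenvalues of $H$ other than the largest are at most $\min(\varepsilon^2,1/2)$. Hence
$$\det(H+\eta\varepsilon^2I)\le\det H+C\eta\varepsilon^{2(D-1)},\qquad\det\bar B\ge\det(I-H)\ge2^{1-D}\varepsilon^2.$$
For $D\ge3$, we have $\varepsilon^{2(D-1)}\le C(\det\bar B)^2$. By (3), the kernel of Proposition 2 then satisfies
$$\mathbb Ew(\theta)\ge(1-C\eta)\Big(\frac{Nh^2}{2\pi D}\Big)^{D/2}.\tag{5}$$
For $D=2$ and fixed small $\eta$, it satisfies $\mathbb Ew(\theta)\ge cN\varepsilon$.

*Proof of the lower bounds in Theorem 1.* Let $\Theta\subset\mathcal B(o,L)\cap\operatorname{Med}(\mathcal P)$ and $N=n-1$. If $e$ is a top eigenvector of $H$, then $s(e)\le\sqrt N\varepsilon$.

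For $D\ge3$, apply (5) to the pairs with $N\varepsilon^2\ge m_0$. Apply Proposition 3 with $\bar s=\sqrt{m_0}$ to the others. For large $n$, Lemma 1 gives
$$\operatorname{vol}(\Theta)\le\mathcal C_n(\mathcal P)\Big\{(1+C\eta)\Big(\frac{2\pi D}{Nh^2}\Big)^{D/2}+C_{L,\eta}N^{1-D}\Big\}.$$
The second term is negligible because $D-1>D/2$. Letting $n\to\infty$ and then $\eta\to0$ proves (i).

For $D=2$, split at $\varepsilon=N^{-1/4}$. Above this value, Proposition 2 gives $\mathbb Ew(\theta)\ge cN^{3/4}$. Below it, Proposition 3 with $\bar s=N^{1/4}$ gives $\mathbb Ew_o(\theta)\ge c_LN^{3/4}$. Lemma 1 proves the lower bound in (iii). ∎

*Proof of Theorem 2.* Use (5) for the pairs with $(n-1)\varepsilon^2\ge m_0$. For the others, put $N=\lfloor n/4\rfloor$, so that $0<s(e)\le\sqrt{2m_0}$. Group these pairs by the power of two $\bar s$ with $\bar s/2<s(e)\le\bar s$.

For each group, compute $Y$ by Proposition 4. Then apply Proposition 3 to fresh observations, with $o=Y$ and $L=3$. For large $n$, the resulting kernel satisfies
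$$\mathbb Ew(\theta)\ge c_\eta N^{D-3/2}\,\bar s^{\,5/2-D}/\log(C_\eta/\bar s).$$
Since $D\ge3$, the sum of $\bar s^{D-5/2}\log(C_\eta/\bar s)$ over the groups is bounded. Thus, for $n\ge n_0(\eta,D,b)$,
$$\operatorname{vol}(\operatorname{Med}(\mathcal P))\le\mathcal C_n(\mathcal P)\Big\{(1+C\eta)\Big(\frac{2\pi D}{(n-1)h^2}\Big)^{D/2}+C_\eta n^{3/2-D}\Big\}.$$
The second term is $O(n^{-D/2})$ for $D=3$ and $o(n^{-D/2})$ for $D\ge4$. This proves both assertions for large $n$. Proposition 5 and monotonicity in $n$ cover $3\le n<n_0$. ∎

## V. Example: Hyperbolic Spaces

### A. Gaussian distributions attain the bound

*Proof of Theorem 1(ii).* Consider the Riemannian Gaussian densities [14]
$$p_\theta(x)=\xi(\sigma)^{-1}e^{-\ell(\theta,x)},\qquad\ell(\theta,x)=d(\theta,x)^2/2\sigma^2,\qquad\theta\in\Theta,$$
with $\sigma$ fixed. The geodesic symmetry at $\theta$ shows that $\theta$ is a median. By isotropy, the Fisher information is
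$$\mathbb E\nabla^2\ell=\mathbb E\,\nabla\ell\otimes\nabla\ell=j_\sigma I,\qquad j_\sigma=\frac{\mathbb E\,d(\theta,X)^2}{D\sigma^4}.$$

Write $\mathcal C_n[A]$ for the PC with parameter set $A$. Fix $K\ge1$, put $\rho=K/\sqrt n$, and let $\Theta^\rho$ be the closed $\rho$-neighborhood of $\Theta$. The maximum likelihood over $\Theta$ is at most the maximum over $\mathcal B(y,\rho)$ whenever $y$ is within $\rho$ of a maximizer. Integrating over $y$ and the data, and using homogeneity, gives
$$\mathcal C_n[\Theta]\le\frac{\operatorname{vol}(\Theta^\rho)}{\operatorname{vol}\mathcal B(o,\rho)}\,\mathcal C_n[\mathcal B(o,\rho)].\tag{6}$$

Under $p_o$, the log-likelihood ratio at $\exp_o(z/\sqrt n)$ equals
$$\langle z,Z_n\rangle-j_\sigma|z|^2/2+o_P(1),\qquad Z_n=-n^{-1/2}\sum_i\nabla\ell(o,X_i),$$
uniformly for $|z|\le K$. This follows from Taylor's formula and the uniform law of large numbers, since $\nabla^2\ell$ is continuous and bounded by $C(1+d)/\sigma^2$.

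By convexity, the likelihood ratio is at most $e^{K|Z_n|}$. This is bounded in $L^2$ because $d(o,X)$ has all exponential moments. Since $Z_n$ converges in law to $\mathcal N(0,j_\sigma I)$,
$$\lim_n\mathcal C_n[\mathcal B(o,\rho)]=\Big(\frac{j_\sigma}{2\pi}\Big)^{D/2}\int e^{-j_\sigma(|z|-K)_+^2/2}dz=\Big(\frac{j_\sigma}{2\pi}\Big)^{D/2}\omega_DK^D\{1+O_\sigma(1/K)\}.$$
Substituting into (6) and letting $K\to\infty$ yields
$$\limsup_n n^{-D/2}\mathcal C_n[\Theta]\le(j_\sigma/2\pi)^{D/2}\operatorname{vol}(\Theta).$$

A sphere of radius $r$ has area at most $Ce^{hr}$, and at least $ce^{hr}$ when $r\ge1$. For large $\sigma$, the density of $d(o,X)$ is therefore at most a constant times that of $\mathcal N(h\sigma^2,\sigma^2)$. Hence $j_\sigma\to h^2/D$ as $\sigma\to\infty$, which matches (4). ∎

### B. The hyperbolic plane

*Proof of the upper bound in Theorem 1(iii).* Use the Klein model, in which geodesics are chords. Choose $r_0<r_1<1$ with $\Theta\subset\{|z|\le r_0\}$, and put $\delta=n^{-1/2}$. Cover $\Theta$ by the $O(\sqrt n)$ nonempty sets
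$$\Theta_j=\Theta\cap\{(j+1)\delta\le z_2\le(j+2)\delta\}.$$
Let $a_1,a_2$ be the points of $\{|z|=r_1\}$ with $z_2=j\delta$, and let $a_3=(0,r_1)$. For large $n$, each $\theta\in\Theta_j$ is interior to the triangle $a_1a_2a_3$. Thus $\sum_ip_iu_i=0$ for some probability vector $p$, where $u_i=u(\theta,a_i)$. It follows that $\theta$ is a median of $\sum_ip_i\delta_{a_i}$.

On $\{|z|\le r_1\}$ the metric is uniformly equivalent to the Euclidean metric. Hence $|u_1+u_2|\le C\delta$ and $|u_1\wedge u_3|\ge c$, with constants depending on $r_0,r_1$. The balance equation gives $p_3\le C\delta$ and $|p_1-p_2|\le p_3$.

A Bernoulli model with parameter in $[\alpha,\beta]$ and at most $n$ trials has PC at most
$$1+\int_\alpha^\beta\sqrt{\frac n{q(1-q)}}\,dq.$$
To see this, bound the maximum likelihood by its value at $\alpha$ plus its total variation, and apply Cauchy–Schwarz to the score.

Our three-point likelihood factors into two Bernoulli likelihoods. The first has parameter $p_3\in[0,C\delta]$ and PC $O(n^{1/4})$. The second has parameter $p_1/(p_1+p_2)=\frac12+O(\delta)$ and PC $O(1)$. Taking the union over $j$ gives a model with PC $O(n^{3/4})$ whose medians cover $\Theta$. ∎

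Replacing the atoms by uniform distributions on sufficiently small discs gives the same bound for a model with densities.

### C. Applications

**Corollary 1 (Distance-determined families).** On real hyperbolic space with $D\ge3$, consider any family $p_{\rm vol}(x\mid\theta,\gamma)=f(d(x,\theta)^2,\gamma)$ as in [3], with $\theta\in\mathcal B(o,R)$ and $R\ge1$. For every $n\ge3$,
$$\log\mathcal C_n\ge\tfrac D2\log n+(D-1)R-C(D),$$
regardless of $f$ and of the range of $\gamma$.

*Proof.* Each $\theta$ is a median by symmetry, and $\operatorname{vol}\mathcal B(o,R)\ge ce^{(D-1)R}$. Apply Theorem 2. ∎

For periodic models, topology forces the medians to cover the space. This gives a finite-sample counterpart of the spherical volume bound of [10].

**Corollary 2 (Periodic models).** Let $D\ge3$, and let $\mathcal M/\Gamma$ be a closed manifold with Borel fundamental domain $\mathcal F$. Let $\{P_\theta\}_{\theta\in\mathcal M}$ have densities, be continuous in total variation, and satisfy $P_{g\theta}=g_*P_\theta$ for $g\in\Gamma$. Define the PC per period as the infimum of $\nu(\mathcal F\times\mathcal M^{n-1})$ over $\Gamma$-invariant admissible $\nu$. It obeys both bounds of Theorem 2, with $\operatorname{vol}(\mathcal M/\Gamma)$ in place of $\operatorname{vol}(\operatorname{Med}(\mathcal P))$.

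*Proof.* The median of $P_\theta$ is unique by (1), and it is continuous and equivariant in $\theta$. It induces a self-map of $\mathcal M/\Gamma$ that is homotopic to the identity along geodesics, and hence surjective.

All kernels in the proof of Theorem 2 are invariant under isometries. Unfolding gives $\int_{\mathcal F}\int w\,d\nu\,d{\rm vol}\le\nu(\mathcal F\times\mathcal M^{n-1})$. Thus Lemma 1 holds for subsets of $\mathcal F$, and the rest of that proof is unchanged. ∎

## VI. Conclusion

We have determined the least minimax regret needed to model an unknown center in hyperbolic space. For $D\ge3$, it includes the full term $\frac D2\log n$, the log-volume of the region, and an explicit curvature term. No choice of noise or parameterization reduces it, and Gaussian distributions of large dispersion attain it asymptotically. The hyperbolic plane is exceptional, with coefficient $3/4$.

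We have not determined the constant term for $D=2$. For $D=3$, the sharp constant is proved for each compact region, but not uniformly over all regions.

## Appendix A. Geometric Lemmas

The first lemma uses the Jacobian argument of the Alexandrov–Bakelman–Pucci method; see [15] for its use on manifolds.

**Lemma 2.** Let $G$ be convex on $\mathcal M$ and $C^2$ near each point of a Borel set $E\subset\mathcal B(o,L)$. If $|\nabla G|\le\rho$ on $E$, then
$$\int_E\det(I+\nabla^2G)\,d{\rm vol}\le V(L+\rho).$$

*Proof.* Put $\Phi(y)=\exp_y\nabla G(y)$. If $y\in E$ and $z=\Phi(y)$, then $y$ is the unique minimizer of $G+d(\cdot,z)^2/2$. Hence $\Phi$ is injective on $E$. Differentiating $\nabla G(y)=\exp_y^{-1}\Phi(y)$ gives
$$d\Phi=d\exp_y\circ\{\nabla^2G+\tfrac12\nabla^2d(\cdot,z)^2\}.$$
In nonpositive curvature, $|\det d\exp_y|\ge1$ and $\frac12\nabla^2d^2\ge I$. Since $\Phi(E)\subset\mathcal B(o,L+\rho)$, a change of variables proves the claim. ∎

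Let $f$ be the distance to $x$ along a unit-speed geodesic not starting at $x$, and write $f'(0)=\cos\alpha$. By (1), $f''\ge1-(f')^2$. With $\tau=\tanh r$, integration gives
$$f'(r)-f'(0)\ge\frac{\tau\sin^2\alpha}{1+\tau\cos\alpha}\ge\frac\tau2\sin^2\alpha.\tag{7}$$
If the geodesic meets $x$, then $\sin\alpha=0$ and (7) holds for one-sided derivatives by convexity.

For a finite sum $F=\sum_ia_id(\cdot,x_i)$ with $a_i\ge0$, define
$$\lambda_F(y)=\min_{|e|=1}\sum_ia_i|u(y,x_i)\wedge e|^2.$$

**Lemma 3.** For each $\eta\in(0,1)$ there is $\Lambda_0=\Lambda_0(\eta,D,b)$ such that, for every such $F$, the set
$$E_F=\{y\notin\{x_i\}:\ \lambda_F(y)\ge\Lambda_0,\ |\nabla F(y)|\le\eta\sqrt{\lambda_F(y)}\}$$
satisfies
$$\int_{E_F}\lambda_F^{-D/2}\det\nabla^2F\,d{\rm vol}\le(1+\eta)\,\omega_D\eta^D.$$

*Proof.* Take $y,y'\in E_F$ with $\lambda=\lambda_F(y)\ge\lambda'=\lambda_F(y')$. Along the geodesic from $y$ to $y'$, the slope of $F$ increases by some $\Delta\le2\sqrt\lambda$. By (7), $\Delta\ge\frac\lambda2\tanh d(y,y')$. Therefore
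$$\operatorname{diam}E_F\le L:=\operatorname{artanh}(4/\sqrt{\Lambda_0}).$$

Along this geodesic, let $\alpha_i$ be the angle between its tangent and $u_i=u(\cdot,x_i)$. The two bounds in (1) give $-\alpha_i'\ge\coth r_i\sin\alpha_i$ and $|u_i'|\le b\coth r_i\sin\alpha_i$. After parallel transport, it follows that
$$|u_i(y)-u_i(y')|\le b\,|\alpha_i(y)-\alpha_i(y')|.$$
This also holds if the segment meets $x_i$. Since $|\cos\alpha-\cos\tilde\alpha|\ge2(\alpha-\tilde\alpha)^2/\pi^2$ on $[0,\pi]$,
$$\sqrt\lambda-\sqrt{\lambda'}\le\Big(\sum_ia_i|u_i(y)-u_i(y')|^2\Big)^{1/2}\le\pi b\sqrt{\Delta/2}\le\pi b\lambda^{1/4}.$$

Put $\Lambda=\sup_{E_F}\lambda_F$. We have shown that $\lambda_F=(1+o(1))\Lambda$ on $E_F$, uniformly in $F$, as $\Lambda_0\to\infty$. Apply Lemma 2 with $\rho=\sqrt L$ and $G=\rho F/(\eta\sqrt\Lambda)$. The integral is at most $(1+o(1))\eta^DV(L+\rho)/\rho^D$, which tends to $\omega_D\eta^D$. ∎

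**Lemma 4.** Let $u$ be a random unit vector with mean zero. Let $e$ be a unit vector with $\kappa:=10\,\mathbb E|u\wedge e|\le0.4$. Then each of the two events
$$\{\pm\langle u,e\rangle\ge0.9,\ |u\wedge e|\le\kappa\}$$
has probability at least $1/3$.

Consequently, for any fixed vector $S$ and real number $a$, the following holds with probability at least $1/3$: $|u\wedge e|\le\kappa$, and $\langle S+t_*u,e\rangle=a$ for some $t_*\in[0,2|a-\langle S,e\rangle|]$.

*Proof.* Let $p_\pm$ be the two probabilities. Markov's inequality gives $p_++p_-\ge0.9$. Thus
$$0=\mathbb E\langle u,e\rangle\le p_+-0.9p_-+0.1\le1.9p_+-0.71.$$
The same argument applies to $p_-$. For the last assertion, choose the sign of $a-\langle S,e\rangle$. ∎

## Appendix B. Proof of Proposition 2

Put $T=\eta\sqrt N$, and let $t$ have the symmetric triangular density $k$ on $[0,T]$. Thus $k\le2/T$, and $k$ is $4/T^2$-Lipschitz on $\mathbb R$. Define
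$$F=\sum_{i=1}^Nd(\cdot,X_i)+t\,d(\cdot,X_0),\qquad w=\frac{\mathbb E_t[1_{E_F}\lambda_F^{-D/2}\det\nabla^2F]}{(1+\eta)\omega_D\eta^D}.$$
By Lemma 3, $w$ is a kernel.

Write $m=N\varepsilon^2$ and $S=\sum_{i=1}^Nu_i$. Let $e$ be a top eigenvector of $H$, and let $\perp$ denote the component orthogonal to $e$. Below, $\eta$ is fixed, and all limits are uniform over $N$ and centered pairs as $m\to\infty$.

**The Hessian.** Let $\mathcal G$ be the event that
$$(1-\eta)N(I-H)\le\sum_{i=1}^N(I-u_i\otimes u_i)\le(1+\eta)N(I-H),$$
$$\sum_{i=1}^NB(u_i)\ge(1-\eta)N\bar B,\qquad T|u_0\wedge e|^2\le\eta m.$$
Suppose a random symmetric matrix satisfies $0\le Q\le2I$ and $\bar Q=\mathbb EQ\ge\varepsilon^2I$. Then $\mathbb E\operatorname{tr}\{(\bar Q^{-1/2}Q\bar Q^{-1/2})^2\}\le2D/\varepsilon^2$. The inequalities of Chebyshev and Markov therefore give
$$\Pr(\mathcal G^c)\le\frac{4D}{\eta^2m}+\frac1{\sqrt N}\to0.$$
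On $\mathcal G$, we have $(1-\eta)m\le\lambda_F(\theta)\le(1+2\eta)m$ and $\nabla^2F(\theta)\ge(1-\eta)N\bar B$. Put $R=\eta\sqrt{(1-\eta)m}$ and $\psi(S)=\Pr_t\{|S+tu_0|\le R\}$. For large $m$,
$$\mathbb Ew(\theta)\ge(1-C\eta)\frac{N^D\det\bar B}{\omega_DR^D}\,\mathbb E[1_{\mathcal G}\psi(S)].\tag{8}$$

**Gaussian replacement.** Explicitly,
$$\psi(S)=\int_{t_c-\rho}^{t_c+\rho}k(t)\,dt,\qquad t_c=-\langle S,u_0\rangle,\quad\rho=(R^2-|S\wedge u_0|^2)_+^{1/2}.$$
In particular, $\psi\le4R/T\le4\varepsilon$.

The vector $(\langle S,e\rangle/\sqrt N,\ S^\perp/\sqrt m)$ is a sum of independent mean-zero vectors of norm at most $m^{-1/2}$. Its covariance has trace at most $2$. Apply Lindeberg's theorem along subsequences on which the covariance converges. It shows that the Prokhorov distance to the Gaussian law with the same covariance tends to zero.

By Strassen's theorem, we can therefore couple $S$ with $Z\sim\mathcal N(0,NH)$, independently of $u_0$, so that
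$$|S-Z|=o_P(\sqrt N),\qquad|(S-Z)^\perp|=o_P(\sqrt m).$$
Since $|u_0\wedge e|=O_P(\varepsilon)$, we also have $|(S-Z)\wedge u_0|=o_P(\sqrt m)$. Replacing $S$ by $Z$ thus changes $t_c$ by $o_P(T)$ and $\rho$ by $o_P(R)$. By the bounds on $k$, it changes $\psi$ by $o_P(\varepsilon)$. As $\psi\le4\varepsilon$,
$$\mathbb E[1_{\mathcal G}\psi(S)]=\mathbb E\psi(Z)+o(\varepsilon).\tag{9}$$

**The Gaussian probability.** Let $H^+$ be the pseudoinverse of $H$. Almost surely $u_0$ lies in the range of $H$, and $\mathbb E\langle H^+u_0,u_0\rangle\le D$. The Gaussian shift formula and the symmetry of the ball give
$$\Pr_Z\{|Z+tu_0|\le R\}\ge e^{-t^2\langle H^+u_0,u_0\rangle/2N}\Pr\{|Z|\le R\}.$$
By Jensen's inequality, $\mathbb E\psi(Z)\ge e^{-D\eta^2/2}\Pr\{|Z|\le R\}$. Adding $\eta mI$ to the covariance can only decrease the last probability. Bounding the resulting density from below on the ball gives
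$$\mathbb E\psi(Z)\ge(1-C\eta)\frac{\omega_DR^D}{(2\pi N)^{D/2}\det(H+\eta\varepsilon^2I)^{1/2}}.$$
The right side is at least $c_\eta\varepsilon$, because the determinant is at most $C\varepsilon^{2(D-1)}$. It therefore absorbs the error in (9). Substitution into (8) completes the proof. ∎

## Appendix C. Proof of Proposition 3

Choose $a$ uniformly from $[d(o,X_0)-L-7,\ d(o,X_0)+L]$, and define the convex function
$$G=\frac1{\bar s}\Big\{\sum_{i=1}^Nd(\cdot,X_i)+\frac N2\big(d(\cdot,X_0)-a\big)_+^2\Big\}.$$
Let $E$ be the set of $y\in\mathcal B(o,L)\setminus\{X_0,\dots,X_N\}$ such that
$$d(y,X_0)>a,\qquad|\nabla G(y)|\le81,\qquad\nabla^2G(y)\ge\frac N{8\bar s}I.$$
By Lemma 2, $w_o=(N/8\bar s)^D\,\mathbb E_a[1_E]/V(L+81)$ is a kernel. It suffices to prove $\Pr\{\theta\in E\}\ge c_L\bar s/N$.

Put $S=\sum_{i=1}^Nu_i$. Symmetrization gives $\mathbb E|S\wedge e|\le2\bar s$, and Cauchy–Schwarz gives $\mathbb E|u\wedge e|\le\bar s/\sqrt N$. By Markov's inequality, with probability at least $1/2$,
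$$|S|\le3\sqrt N,\qquad|S\wedge e|\le20\bar s,\qquad\sum_{i=1}^N|u_i\wedge e|^2\le N/100.$$
Condition on this event and apply Lemma 4 to $u_0$. With probability at least $1/3$, we have $|u_0\wedge e|\le0.4$, and some $t_*\in[0,6\sqrt N]$ satisfies $|S+t_*u_0|\le80\bar s$.

The variable $t=N(d(\theta,X_0)-a)$ is uniform on an interval of length $N(2L+7)$ that contains $[0,7N]$. It lies in $(t_*,t_*+\bar s)$ with probability $\bar s/\{N(2L+7)\}$. In that case, $|\nabla G(\theta)|\le81$.

It remains to check the Hessian. For a unit vector $e'$,
$$\bar s\,\nabla^2G(\theta)(e',e')\ge\sum_{i=1}^N|u_i\wedge e'|^2+N\langle u_0,e'\rangle^2.$$
If $|e'\wedge e|\ge1/2$, the triangle inequality bounds the sum below by $N(0.5-0.1)^2$. Otherwise, $|\langle u_0,e'\rangle|\ge0.9\cdot\frac{\sqrt3}2-0.2>\frac12$. In both cases the right side is at least $N/8$, so $\theta\in E$. ∎

## Appendix D. Proof of Proposition 4

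Constants in this appendix may depend on $m_0$. Note that $\varepsilon\to0$ uniformly as $N\to\infty$.

**Choice of the axis.** Let $e_0$ be a top eigenvector of $H$. Put $\chi=+1$ if $\langle u,e_0\rangle\ge0$, and $\chi=-1$ otherwise. By Lemma 4, both values have probability $p_\pm\ge1/3$.

The conditional means $\mu_\pm=\mathbb E[u\mid\chi=\pm1]$ are collinear, because $\mathbb Eu=0$. Set $e=\mu_+/|\mu_+|$, and let $v$ be the component of $u$ orthogonal to $e$. Since $\mathbb E|u-\chi e_0|^2\le2\varepsilon^2$, we obtain
$$|e-e_0|\le C\varepsilon,\qquad\mathbb E[v\mid\chi]=0,\qquad\mathbb E|v|^2\le\mathbb E|u-\mu_\chi|^2\le2\varepsilon^2.$$

Put $U=(\sum_{i=1}^N|v_i|^2)^{1/2}$ and $s=s(e)=\mathbb EU$. As $|v|\le1$, we have $\mathbb EU^4\le(1+2m_0)\mathbb EU^2$. Hölder's inequality $(\mathbb EU^2)^3\le(\mathbb EU)^2\,\mathbb EU^4$ then yields
$$\mathbb EU^2\le Cs.\tag{10}$$

**Variation on one side.** Using $2N$ observations, define
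$$W_\pm^2=\sum_{j=1}^N|v_j-v_{N+j}|^2\,1\{\chi_j=\chi_{N+j}=\pm1\}.$$
Conditional on the first $N$ observations, Jensen's inequality gives
$$\mathbb EW_\pm\ge p_\pm\,\mathbb E\Big(\sum_{j=1}^N|v_j|^21\{\chi_j=\pm1\}\Big)^{1/2}.$$
Hence $\mathbb EW_++\mathbb EW_-\ge s/3$. Reversing $e$, $e_0$, and the labels if necessary, assume $\mathbb EW_+\ge s/6$. By (10), $\mathbb EW_+^2\le Cs$. The Paley–Zygmund inequality gives $\Pr\{W_+\ge s/12\}\ge cs$.

Let $S=\sum_{i=1}^{2N}u_i$. Then $\mathbb E|S|^2=2N$, and $\mathbb E|S\wedge e|^2=\mathbb E\sum_{i=1}^{2N}|v_i|^2\le Cs$. For a sufficiently large constant $K$, Markov's inequality shows that, with probability at least $cs/2$,
$$W_+\ge\bar s/24,\qquad|S|\le K\sqrt{N/\bar s},\qquad|S\wedge e|\le K,\qquad\sum_{i=1}^{2N}|v_i|^2\le K.\tag{11}$$

**A preliminary estimate.** Choose $t$ uniformly from $[0,\,2K\sqrt{N/\bar s}+1]$. Let $Y_0$ be the circumcenter of the set of minimizers of
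$$F=\sum_{i=1}^{2N}d(\cdot,X_i)+t\,d(\cdot,X_0).$$
Write $g=\nabla F(\theta)=S+tu_0$. Apply Lemma 4 with $a=3/128$, noting that $\kappa\le10s/\sqrt N$, and take $t\in[t_*,t_*+1/128]$. Given (11), with probability at least $c\sqrt{\bar s/N}$,
$$\frac1{64}\le\langle g,e\rangle\le\frac1{32},\qquad|g\wedge e|\le K',\tag{12}$$
where $K'\ge1$ is a constant.

Choose $r=\log(C/\bar s)\ge1$ so that $\tau=\tanh r$ satisfies $1-\tau\le\frac14(\bar s/24)^2$. We claim that (11) and (12) imply $d(Y_0,\theta)\le r$. By convexity, it suffices to show that $F$ has positive slope at distance $r$ from $\theta$ in every unit direction $e'$. Put $\varphi=1/(100K')$.

1. Suppose $|e'\wedge e|\ge\varphi$. By (7), the slope is at least $-K'-1+\frac14(\sqrt{2N}\varphi-\sqrt K)^2$. This is positive for large $N$.

2. Suppose $|e'\wedge e|<\varphi$ and $\langle e',e\rangle>0$. The initial slope is already at least $0.99/64-0.01>0$.

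3. Suppose $|e'\wedge e|<\varphi$ and $\langle e',e\rangle<0$. The initial slope is at least $-1/32-1/100$. For $\chi_i=+1$, we have $\langle u_i,e'\rangle\le|e'+e_0|\le3/4$. Put $z_i=1+\langle u_i,e'\rangle=\frac12|u_i+e'|^2$. By the first bound in (7), the $i$th slope increases by at least
$$\frac{z_i}{8(1-\tau+z_i)}\ge\frac1{16}\min\Big(1,\frac{z_i}{1-\tau}\Big).$$
Since $z_j+z_{N+j}\ge\frac14|v_j-v_{N+j}|^2$, we have $\sum_{\chi_i=+1}z_i\ge W_+^2/4\ge1-\tau$. The total increase is therefore at least $1/16$, and the final slope is positive.

Thus $\Pr\{d(Y_0,\theta)\le r\}\ge c\bar s^{3/2}/\sqrt N$.

**The final estimate.** Take one more observation $X'$ and a uniform length in $[0,r+3]$. Move from $Y_0$ toward $X'$ by this length, stopping if $X'$ is reached, and call the result $Y$.

Suppose $0<d(Y_0,\theta)\le r$. Since $\mathbb Eu=0$, the angle at $\theta$ between $Y_0$ and $X'$ is at least $\pi/3$ with probability at least $1/3$. By (2), the segment $[Y_0,X']$ then passes within distance $2$ of $\theta$. This is trivially true if $Y_0=\theta$. The closest point is at most $r+2$ from $Y_0$, so $d(Y,\theta)\le3$ with conditional probability at least $1/(r+3)$. Multiplying the probabilities proves the proposition. ∎

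## Appendix E. Proof of Proposition 5

For a centered pair, define
$$\delta=\min_{|a|=|a'|=1}\mathbb E\min(|u-a|,|u-a'|).$$
We have $0<\delta\le2$, because $u$ has mean zero and is not confined to a line. We first show that, with probability at least $1/25$,
$$|u_1-u_2|\ge1,\qquad|u_1+u_2|\le20\delta.\tag{13}$$
If $\delta\ge1/10$, the second inequality is automatic. The first has probability at least $1/3$ because $\mathbb Eu=0$.

If $\delta<1/10$, take minimizers $a,a'$, and let $p$ be the probability that $a$ is the closer one. Then
$$(2p-1)^2+p(1-p)|a+a'|^2=|pa+(1-p)a'|^2\le\delta^2.$$
Hence $p\in[0.45,0.55]$ and $|a+a'|\le3\delta$. By Markov's inequality, each of the events $|u_1-a|\le4\delta$ and $|u_2-a'|\le4\delta$ has probability at least $1/5$. Together they imply (13).

Group the pairs by the power of two $\bar\delta$ with $\bar\delta/2<\delta\le\bar\delta$, and define
$$w(y,x^3)=c\,\bar\delta^{1-D}\,e^{-|d(y,x_1)-(x_2|x_3)_{x_1}|}\,1\{d(y,[x_1,x_2])\le20\bar\delta\}.$$
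The support is covered by balls of radius $21\bar\delta$ centered along $[x_1,x_2]$ at spacing $\bar\delta$. Each has volume at most $C\bar\delta^D$, and the exponential weights of these balls sum to at most $C/\bar\delta$. Thus $w$ is a kernel for small $c$.

On (13), the first bound in (2) gives $d(\theta,[X_1,X_2])\le|u_1+u_2|/|u_1-u_2|\le20\bar\delta$. Also,
$$d(\theta,X_1)-(X_2|X_3)_{X_1}=(X_1|X_2)_\theta+(X_1|X_3)_\theta-(X_2|X_3)_\theta.$$
The three terms $(X_i|X_j)_\theta$ are nonnegative. The second bound in (2) therefore gives, on (13),
$$w(\theta,X^3)\ge c\,\bar\delta^{1-D}\prod_{i<j}|u_i-u_j|\ge c'\,\bar\delta^{1-D}\min(|u_3-u_1|,|u_3-u_2|).$$
The expectation of this minimum over $u_3$ is at least $\delta$. Hence $\mathbb Ew(\theta)\ge c\bar\delta^{2-D}$. Lemma 1 yields
$$\operatorname{vol}(\operatorname{Med}(\mathcal P))\le C\,\mathcal C_3(\mathcal P)\sum_{\bar\delta\le2}\bar\delta^{D-2},$$
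and the sum over powers of two converges for $D\ge3$. ∎
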